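# Debiasing the Zig-Zag sampler using common random numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

A piecewise deterministic sampler yields unbiased estimators when two copies of it can be made to meet exactly and quickly. Corenflos, Sutton and Chopin (2023) built such couplings for three samplers and left open the case of the Zig-Zag sampler. We give an exact simulation algorithm for the Zig-Zag sampler with refreshment, under which copies that share a random seed coalesce. Consider any $m$-strongly convex, $L$-smooth potential on $\mathbb R^d$ and any initial distribution. For a suitable refreshment rate, the copies meet with high probability by the mixing time plus $\sqrt L/m$ times a polylogarithmic factor. From a warm start, this gives an unbiased estimator with essentially the variance of one perfect sample, at an expected cost of $O(d(L/m)\log^2(2dL/m))$ partial derivatives. A constant refreshment rate is also covered, with a higher power of $L/m$.

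## 1 Introduction

Averages computed along a Markov process are biased when the process does not start at equilibrium, and running many copies in parallel does not remove this bias. Glynn and Rhee (2014) and Jacob et al. (2020) showed that it can be removed using two copies that meet exactly. The price is set by the meeting time, which may be far larger than the mixing time. A useful coupling must therefore be simple to simulate and must meet about as fast as the sampler mixes.

Corenflos et al. (2023) carried this programme over to piecewise deterministic Markov processes (PDMPs). They coupled the bouncy particle, boomerang and coordinate samplers, proved geometric tails for the first, and studied the effect of the dimension empirically. They also explained why their approach fails for the Zig-Zag sampler: all coordinates are always moving, so the time shift that aligns one coordinate misaligns the others.

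This article constructs a coupling of the Zig-Zag sampler and proves that it is close to maximal on smooth, strongly log-concave targets. We first recall the estimators, the sampler and the related work.

### 1.1 Unbiased estimators from $\Delta$-couplings

Following Corenflos et al. (2023), two processes $Z^1,Z^2$ are $\Delta$-coupled, with coupling time $\kappa<\infty$, if $Z^1_{t+\Delta}=Z^2_t$ for all $t\ge\kappa$. Their Assumptions 2.1–2.3 require equal marginal laws, a $\Delta$-coupling, and geometric tails for $\kappa$. Under these and an integrability condition on $h$, the estimator

$$\mathrm{DRG}=h(Z^1_\Delta)+\sum_{n\ge1:\ n\Delta<\kappa}\big\{h(Z^1_{(n+1)\Delta})-h(Z^2_{n\Delta})\big\}\tag{1}$$

is unbiased for the stationary mean of $h$ and has finite variance. So do its averaged and time-integrated versions.

### 1.2 The Zig-Zag sampler

Let $\pi\propto e^{-U}$ on $\mathbb R^d$, and let $\bar\pi$ be the product of $\pi$ and the uniform law on $\{\pm1\}^d$. The Zig-Zag process $Z_t=(X_t,V_t)$ follows $\dot X_t=V_t$, and its $i$th velocity component changes sign at rate

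$$\lambda_i(x,v)=(v_i\partial_iU(x))_++\gamma_i(x).$$

It leaves $\bar\pi$ invariant for any continuous refreshment rates $\gamma_i\ge0$ (Bierkens et al., 2019a). We write $P_t$ for its semigroup and work under the following condition.

**Assumption 1.1.** $U$ is twice continuously differentiable and $mI\preceq\nabla^2U\preceq LI$, with $m>0$.

Ergodicity was studied by Bierkens et al. (2019b), and dimension-free $L^2$ rates were obtained by Andrieu et al. (2021). For the variant with Gaussian velocities, Lu and Wang (2022) bound the relaxation time by $O(\sqrt L/m)$. Lu and Luo (2026b) show that no refreshment rate improves this worst-case order by more than logarithmic factors. These results do not provide a coupling that can be simulated.

### 1.3 Couplings of the Zig-Zag sampler

Fontbona et al. (2012, 2016) constructed coalescent couplings in dimension one. Monmarché (2018) used couplings to treat weakly interacting coordinates, a perturbative regime. We know of no implementable coupling with a meeting time polynomial in $d$ under Assumption 1.1 alone.

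For other samplers, a standard strategy is to bring the chains close with common random numbers and then make them equal in one step (Neal, 1999; Roberts and Rosenthal, 2002; Heng and Jacob, 2019). Papp and Power (2026) quantify the efficiency of unbiased estimators when a contractive coupling is given. For the Zig-Zag sampler, contraction is the missing part. Under Poisson thinning, an arbitrarily small change of position can reverse an acceptance decision and send a coordinate the opposite way.

### 1.4 Organisation and contributions

1. In Section 2, we introduce *continuous thinning*. It is exact and uses one partial derivative per event of a dominating clock. As long as the rates respect the dominating bound, the trajectory is a Lipschitz function of its starting position.
2. In Section 3, we add a merging step and state the main result, Theorem 3.1. We deduce an unbiased estimator whose cost is nearly linear in $d$.
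3. Section 4 discusses the limits of the results. The longer proofs are in Appendices A and B.

Throughout, $|\cdot|$ is the Euclidean norm, $|\cdot|_\infty$ is the maximum norm, matrices carry the operator norm, and $\|\mu-\mu'\|_{\rm TV}=\sup_A|\mu(A)-\mu'(A)|$.

## 2 Simulating the Zig-Zag sampler by continuous thinning

### 2.1 Why shared clocks do not suffice

Call a coupling *co-adapted* if the flips of each copy have their prescribed intensities in one common filtration. Thinning a shared Poisson process is an example.

**Proposition 2.1.** *Under a co-adapted coupling, two Zig-Zag processes started at different positions almost surely never coalesce.*

*Proof.* Let $\zeta_t$ be the difference of the two positions in a coordinate where $\zeta_0\ne0$. It is piecewise linear, with finitely many pieces on bounded intervals. On coalescence, there is a first time $t_*>0$ from which $\zeta$ vanishes identically, and one of the copies flips at $t_*$. Moreover, $t_*=\inf\{t\ge q:\zeta_t=0\}$ for some rational $q<t_*$. These countably many hitting times are predictable. A counting process with an intensity almost surely does not jump at a predictable time. ∎

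The two copies must therefore use the same randomness at slightly different times.

### 2.2 Rings and overflow flips

Fix $\varepsilon\in(0,1/2]$ and a large universal constant $C_0$. Set

$$\ell=\log\frac{dL}{m\varepsilon},\qquad G=C_0\sqrt{L\ell},\qquad g_i=\max\{-G,\min(G,\partial_iU)\}.$$

We treat two tunings of the sampler, both of the form $\gamma_i=\{\Lambda-(1-\vartheta)|g_i|\}/2$.

* **Tuning (A):** $\vartheta=0$ and $\Lambda=32G$. The refreshment rate lies between $15.5\,G$ and $16\,G$.
* **Tuning (B):** $\vartheta=1$ and $\Lambda=C_0^2(L/m)^{3/2}\sqrt L\,\ell$. The refreshment rate is the constant $\Lambda/2$.

In both cases $\Lambda\ge32G$, and we put

$$\Delta=C_0\Lambda\ell/m,\qquad T=\Delta/2.$$

Define the following functions of the position, for $s=\pm1$ and $r\in[-1,1]$:

$$b_i=g_i/\Lambda,\qquad a_i=\vartheta|b_i|,\qquad p_i(s)=\tfrac12(1+sb_i+a_i),\qquad \psi_i(r)=-b_i-a_ir.$$

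Then $|b_i|\le1/32$, $p_i(s)\in[31/64,17/32]$, and

$$\lambda_i(x,v)=\Lambda p_i(v_i)+(v_i\partial_iU-G)_+.\tag{2}$$

The first term corresponds to a Poisson clock of rate $\Lambda$ attached to coordinate $i$. At each *ring* of this clock, $v_i$ flips with probability $p_i(v_i)$. Equivalently, it is replaced by a random sign with mean $\psi_i(v_i)$.

We call the events of the second term *overflow flips*, and simulate them by the windowed thinning of Lu and Luo (2026a). Time is cut into windows of length $L^{-1/2}d^{-1/4}$. The gradient is evaluated at the start $t_0$ of each window, and $|\partial_iU(X_{t_0})|+L^{1/2}d^{1/4}$ bounds the overflow rate during that window.

Omitting the overflow flips gives the *truncated* process $Z^\circ$. With the same random inputs, $Z^\circ$ and $Z$ agree until $|\nabla U|_\infty$ first reaches $G$.

### 2.3 Continuous thinning

In Algorithm 1, each coordinate reads a list of proposed segments. The gradient changes the lengths of these segments, and a proposal is rejected when its length shrinks to zero. Acceptance thus turns into rejection without a jump in the path. Continuity of this kind is also what perturbation analysis of discrete event systems requires (Glasserman, 1991).

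> **Algorithm 1: contraction phase, for coordinate $i$.**
> All coordinates run together on $[0,T]$, in chronological order, along with the overflow flips. The index $i$ is omitted.
>
> *Seed:* independent $E_0,E_1,\ldots\sim\mathrm{Exp}(1)$ and uniform signs $S_1,S_2,\ldots$
>
> 1. Set $\tau=\rho=E_0/\Lambda$ and $k=0$.
> 2. Whenever time reaches $\tau$, evaluate $a,b,p$ at the current position. Then repeat the following until $\tau$ has increased.
>    * Set $k\leftarrow k+1$, let $r$ be the current velocity of the coordinate, and put
>    $$c=\tfrac18e^{-\Lambda(\tau-\rho)},\qquad \alpha(s)=\frac{c+a(1-rs)/2}{p(s)}.$$
>    * Set the velocity of the coordinate to $S_k$, and update
>    $$\tau\leftarrow\tau+\frac{(E_k+\log\alpha(S_k))_+}{\Lambda},\qquad \rho\leftarrow\rho+\frac{(E_k-\log4)_+}{\Lambda}.$$

The reference clock $\rho$ depends only on the seed. The factor $c$ has no effect on the law of the process, but it ties $\tau$ to $\rho$, so that all copies read the $k$th proposal at nearly the same time. Under tuning (A), the update of $\tau$ is simply

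$$\tau\leftarrow\max\big\{\tau,\ \rho+\Lambda^{-1}\big(E_k-\log4-\log(1+S_kb)\big)\big\}.$$

**Proposition 2.2.** *From every initial state, Algorithm 1 simulates the Zig-Zag process exactly. Throughout the run,*

$$\Lambda|\tau-\rho|\le\log2,\qquad c\in[1/16,1/4],\qquad\alpha(s)\in[1/9,1].\tag{3}$$

*Proof.* Let $\phi=\Lambda(\tau-\rho)$, which starts at $0$. If $|\phi|\le\log2$, the bounds on $c$ and $\alpha$ are immediate. The next value of $\phi$ lies between $\phi$ and

$$\phi+\log(4\alpha(S_k))=\log\frac{1+4e^\phi a(1-rS_k)}{2p(S_k)}\in[-\log2,\log2].$$

This proves (3) by induction.

Say that a proposal is accepted if it increases $\tau$. Given the earlier proposals and $S_k=s$, this has probability $\alpha(s)$. By lack of memory, the increment of $\tau$ is then $\mathrm{Exp}(\Lambda)$, whatever the sign and the past.

It remains to find the law of the accepted sign. We have $s-\psi(s)=2sp(s)$ and

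$$\sum_{s=\pm1}s\,p(s)\alpha(s)=-ar.\tag{4}$$

It follows that

$$\tfrac12\sum_{s=\pm1}\big\{\alpha(s)s+(1-\alpha(s))\psi(s)\big\}=-b-ar=\psi(r).$$

So the quantity equal to $\psi$ of the current velocity before acceptance, and to the accepted sign afterwards, is a bounded martingale in $k$. The accepted sign therefore has mean $\psi(v)$, where $v$ is the velocity before the ring. This is the rule in (2). ∎

## 3 Coupling the Zig-Zag sampler

### 3.1 Merging nearby copies

Delaying a flip from $+1$ to $-1$ by a time $u$ moves that coordinate by $2u$. Algorithm 2 uses one such flip per coordinate to erase a small difference in position. The cyclic shift is in the spirit of the multishift coupler of Wilson (2000).

> **Algorithm 2: merging phase, started from $(x,v)$.**
>
> *Seed:* for each $i$, Poisson times $t_{i,1}<t_{i,2}<\cdots$ of rate $\Lambda$, with independent uniform marks $u_{i,k}\in[0,1]$.
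>
> 1. For each $i$, let $k=k_i$ be the first even index with $u_{i,k-1}<1/4$ and $u_{i,k}>3/4$. Replace $t_{i,k}$ by
> $$t_{i,k-1}+\big[(t_{i,k}-t_{i,k-1}-x_i/2)\bmod(t_{i,k+1}-t_{i,k-1})\big].$$
> 2. Run the process for a time $T$, along with the overflow flips. At each time $t_{i,k}$, set $v_i$ to $+1$ if $u_{i,k}<(1+\psi_i(v_i))/2$, and to $-1$ otherwise.

Given the marks and the other times, $t_{i,k_i}$ is uniform between its neighbours. Step 1 therefore preserves the law of the seed for every $x$, and Algorithm 2 is exact.

Let $\Phi$ be the random map obtained by running Algorithm 1 and then Algorithm 2, with independent seeds that include the randomness for overflow flips. Then $\Phi(z)\sim P_\Delta(z,\cdot)$ for every $z$. Let $\Phi^\circ$ be its truncated version.

**Definition 3.1 (Common seed coupling).** Let $\Phi_0,\Phi_1,\ldots$ be independent copies of $\Phi$, and let $Z^1_0=Z^2_0\sim\mu$ be independent of them. Run $Z^1$ with $\Phi_0,\Phi_1,\ldots$ and $Z^2$ with $\Phi_1,\Phi_2,\ldots$ The coupling time is

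$$\kappa=\Delta\min\{n\ge1:Z^1_{(n+1)\Delta}=Z^2_{n\Delta}\}.$$

Both copies are Zig-Zag processes started from $\mu$, and $Z^1_{t+\Delta}=Z^2_t$ for $t\ge\kappa$. Neither needs to know the state of the other.

### 3.2 Bounding the coupling time

Let $D(\mu)$ be the mass of the positive part of $\mu-\varepsilon^{-1}\bar\pi$. It vanishes when $\mu\le\varepsilon^{-1}\bar\pi$, and it is always at most $\|\mu-\bar\pi\|_{\rm TV}$.

**Theorem 3.1.** *There is a universal constant $C_0$ such that the following holds under Assumption 1.1, for either tuning.*

*(i) For any pair $(Z,Z')$ independent of $\Phi$, with marginal laws $\mu$ and $\mu'$,*
$$\mathbb P(\Phi(Z)\ne\Phi(Z'))\le D(\mu)+D(\mu')+\varepsilon.$$

*(ii) For every initial law $\mu$ and every $n\ge0$,*
$$\mathbb P(\kappa>(n+1)\Delta)\le2\|\mu P_{n\Delta}-\bar\pi\|_{\rm TV}+\varepsilon.$$

*(iii) If $\mu\le M\bar\pi$, then $\mathbb P(\kappa>n\Delta)\le3M\varepsilon^n$ for every $n\ge0$. In particular, Assumptions 2.1–2.3 of Corenflos et al. (2023) hold.*

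The proof is in Appendix B. We show that the derivative of the trajectory with respect to its starting point decays exponentially along stationary runs. An $L^1$ Poincaré inequality then shows that the output of Algorithm 1 is nearly a function of the seed alone.

**Remark 3.1 (Near maximality).** Under any coupling with a stationary copy, the probability of not having met at time $n\Delta$ is at least $\|\mu P_{n\Delta}-\bar\pi\|_{\rm TV}$. By (i), sharing seeds attains this bound up to $\varepsilon$, one period later, for every $\mu$. Under tuning (A), the period is $\Delta=O(\ell^{3/2}\sqrt L/m)$. This is the relaxation time of Section 1.2 up to the factor $\ell^{3/2}$.

### 3.3 The cost of an unbiased estimator

Overflow flips are very rare near equilibrium, but ruling them out costs a factor $d^{1/4}$. We avoid this by computing the exact correction only occasionally, as in the randomised estimators of Rhee and Glynn (2015). Let $I$ be an independent Bernoulli variable with mean $\sqrt\varepsilon$, and set

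$$h^\circ=h(\Phi_0^\circ(Z^1_0)),\qquad \hat h=h^\circ+\varepsilon^{-1/2}I\,(\mathrm{DRG}-h^\circ).$$

**Corollary 3.1.** *Let $|h|\le1$. Suppose that $\mu\le M\bar\pi$ and $D(\mu)\le\varepsilon\le(d\log(eM))^{-8}$. Then*

$$\mathbb E\hat h=\bar\pi(h),\qquad \operatorname{Var}\hat h\le\operatorname{Var}_{\bar\pi}(h)+O(\varepsilon^{1/8}).$$

*The expected number of partial derivatives evaluated is $O(d(L/m)\ell^2)$ under tuning (A), and $O(d(L/m)^4\ell^3)$ under tuning (B). All implied constants are universal.*

**Remark 3.2 (Initialisation).** If $M$ is polynomial in $dL/m$, the hypotheses hold with $\ell=O(\log(2dL/m))$. They can also be met from a cold start. The law $\mathcal N(x_*,L^{-1}I_d)$, centred at the minimiser of $U$, has density at most $(L/m)^{d/2}$ relative to $\pi$. A random scan Gibbs update preserves this bound and contracts relative entropy by the factor $1-m/(Ld)$ (Ascolani et al., 2024). By Pinsker's inequality, $O(d(L/m)\ell)$ updates give an admissible $\mu$, with $\ell$ of the same order.

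## 4 Discussion

We have shown that the Zig-Zag sampler can be simulated so that it forgets its starting point exactly, about as soon as it forgets it in law. Three limitations remain.

**The canonical sampler.** We have not coupled the process with $\gamma_i=0$. Refreshment is only needed for debiasing, however. In Corollary 3.1, $h(z)$ may be the time average of a bounded function along a canonical Zig-Zag run from $z$, with an independent seed shared by all terms. Conditioning on that seed shows that $\hat h$ remains unbiased.

**Cold starts.** Theorem 3.1(ii) compares the coupling time with the mixing time and does not bound the latter. That time can be polynomial in $d$, because coordinates move at bounded speed (see Lu and Luo, 2026b).

**Constants.** We have not optimised $C_0$ or the power of $L/m$ in tuning (B), and we report no experiments. Both algorithms remain exact for any $G>0$, $\Lambda\ge32G$ and $\Delta>0$, so these parameters can be tuned empirically.

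## References

Andrieu, C., Durmus, A., Nüsken, N. and Roussel, J. (2021). Hypocoercivity of piecewise deterministic Markov process-Monte Carlo. *Ann. Appl. Probab.* 31.

Ascolani, F., Lavenant, H. and Zanella, G. (2024). Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.

Bacry, E., Gaïffas, S. and Muzy, J.-F. (2018). Concentration inequalities for matrix martingales in continuous time. *Probab. Theory Related Fields* 170.

Bakry, D. and Ledoux, M. (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.* 123.

Bierkens, J., Fearnhead, P. and Roberts, G. (2019a). The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data. *Ann. Statist.* 47.

Bierkens, J., Roberts, G. and Zitt, P.-A. (2019b). Ergodicity of the zigzag process. *Ann. Appl. Probab.* 29.

Corenflos, A., Sutton, M. and Chopin, N. (2023). Debiasing piecewise deterministic Markov process samplers using couplings. arXiv:2306.15422.

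Dolbeault, J., Mouhot, C. and Schmeiser, C. (2015). Hypocoercivity for linear kinetic equations conserving mass. *Trans. Amer. Math. Soc.* 367.

Fontbona, J., Guérin, H. and Malrieu, F. (2012). Quantitative estimates for the long-time behavior of an ergodic variant of the telegraph process. *Adv. Appl. Probab.* 44.

Fontbona, J., Guérin, H. and Malrieu, F. (2016). Long time behavior of telegraph processes under convex potentials. *Stochastic Process. Appl.* 126.

Glasserman, P. (1991). *Gradient Estimation via Perturbation Analysis.* Kluwer.

Glynn, P. and Rhee, C.-H. (2014). Exact estimation for Markov chain equilibrium expectations. *J. Appl. Probab.* 51A.

Gross, L. (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.* 97.

Heng, J. and Jacob, P. (2019). Unbiased Hamiltonian Monte Carlo with couplings. *Biometrika* 106.

Jacob, P., O'Leary, J. and Atchadé, Y. (2020). Unbiased Markov chain Monte Carlo methods with couplings. *J. R. Stat. Soc. B* 82.

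Lu, J. and Luo, Y. (2026a). Windowed thinning and query complexity for the bouncy particle and Zigzag samplers. arXiv:2607.28413.

Lu, J. and Luo, Y. (2026b). Rényi mixing bounds for kinetic samplers via $L^2$ hypocoercivity. arXiv:2611.03921.

Lu, J. and Wang, L. (2022). On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms. *Ann. Appl. Probab.* 32.

Lyons, T. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158.

Monmarché, P. (2018). Elementary coupling approach for non-linear perturbation of Markov processes with mean-field jump mechanisms and related problems. arXiv:1809.10953.

Neal, R. (1999). Circularly-coupled Markov chain sampling. Technical report, University of Toronto.

Papp, T. and Power, S. (2026). Efficiency bounds for the coalescing, lagged, unbiased Markov chain Monte Carlo estimator under contractivity. arXiv:2612.07272.

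Rhee, C.-H. and Glynn, P. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63.

Roberts, G. and Rosenthal, J. (2002). One-shot coupling for certain stochastic recursive sequences. *Stochastic Process. Appl.* 99.

Tropp, J. (2011). Freedman's inequality for matrix martingales. *Electron. Commun. Probab.* 16.

Wilson, D. (2000). Layered multishift coupling for use in perfect sampling algorithms. *Fields Inst. Commun.* 26.

Wu, L. (2000). A deviation inequality for non-reversible Markov processes. *Ann. Inst. H. Poincaré Probab. Statist.* 36.

## Appendix A Estimates for the stationary process

Rescaling space and time by $\sqrt L$, we assume from now on that $L=1$, so that $m\le1$. We write $H=\nabla^2U$. The letters $C,C_1,C_2$ denote universal constants that do not depend on $C_0$. The constant $C_0$ is taken large at the end, which makes $G$, $\Lambda$ and $T$ large.

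A quantity is *negligible* if it is at most $(C_0e^\ell)^Ce^{-C_0\ell/C}$. This property is preserved by sums, by fixed positive powers, and by multiplication by fixed polynomials in $d,1/m,G,\Lambda,\Delta$. For large $C_0$, a negligible quantity is at most $\delta:=\varepsilon^{14}$.

**Lemma A.1.** *We have $\pi(|\partial_iU|\ge u)\le2e^{-u^2/2}$. The probability $p_*=\mathbb P_{\bar\pi}(\sup_{t\le\Delta}|\nabla U(X_t)|_\infty\ge G/2)$ is negligible.*

*Proof.* The inequality $U(x-ue_i)\le U(x)-u\partial_iU(x)+u^2/2$ gives $\pi(e^{u\partial_iU})\le e^{u^2/2}$ for all real $u$, hence the first claim. The function $t\mapsto\partial_iU(X_t)$ is $\sqrt d$-Lipschitz. A union bound on a grid of mesh $G/(4\sqrt d)$ gives $p_*\le2d(1+4\sqrt d\Delta/G)e^{-G^2/32}$. ∎

Let $\mathrm d_if$ be the change in $f$ when $v_i$ is flipped, and put $\bar\lambda_i=\gamma_i+|\partial_iU|/2$. Then $\lambda_i=\bar\lambda_i+v_i\partial_iU/2$, and $\Lambda/2\le\bar\lambda_i\le(\Lambda+|\partial_iU|)/2$. The generator in $L^2(\bar\pi)$ is $\mathcal Lf=v\cdot\nabla f+\sum_i\lambda_i\mathrm d_if$.

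Since the speed is bounded and the rates are Lipschitz, $P_t$ preserves compactly supported Lipschitz functions. These therefore form a core. On this core, $\bar\pi(\mathcal Lf^2)=0$ gives

$$\mathcal D(f):=-\langle f,\mathcal Lf\rangle=\frac12\sum_i\bar\pi\big(\bar\lambda_i(\mathrm d_if)^2\big)\ge\frac\Lambda4\sum_i\|\mathrm d_if\|^2.\tag{5}$$

The next lemma applies the method of Dolbeault et al. (2015) and Andrieu et al. (2021) to our rates.

**Lemma A.2.** *For $f\in L^2(\bar\pi)$ with mean zero, $\|P_tf\|\le2e^{-mt/(14\Lambda)}\|f\|$.*

*Proof.* By density, take a centred element of the core, and write $f$ for its image under $P_t$. Let $\Pi$ denote averaging over $v$. Put $f_0=\Pi f$, $f_1=f-f_0$, $j_k=\Pi(v_kf)$ and, for $i\neq k$, $n_{ik}=\Pi(v_iv_kf)$. Fourier expansion on the cube and (5) give

$$\mathcal D\ge\Lambda\|f_1\|^2,\qquad \mathcal D\ge2\sum_k\pi(\bar\lambda_kj_k^2),\qquad\|j\|^2+\tfrac12\sum_{i\ne k}\|n_{ik}\|^2\le\|f_1\|^2.$$

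With $\partial_i^*=-\partial_i+\partial_iU$, the equation $\dot f=\mathcal Lf$ yields

$$\dot f_0=-\nabla^*j,\qquad \partial_t j_k=\partial_kf_0-2\bar\lambda_kj_k-\sum_{i\ne k}\partial_i^*n_{ik}.$$

Let $u$ solve $\nabla^*\nabla u=f_0$. Bochner's identity gives $\sum_{i,k}\|\partial_{ik}u\|^2+m\|\nabla u\|^2\le\|f_0\|^2$. Integration by parts gives $\|\varphi\,\partial_kU\|^2\le2\|\varphi\|^2+4\|\partial_k\varphi\|^2$. We apply this to $\varphi=\partial_ku$ and use $\bar\lambda_k\le3\Lambda/4+(\partial_kU)^2/(4\Lambda)$, obtaining

$$\sum_k\pi\big(\bar\lambda_k(\partial_ku)^2\big)\le(\Lambda/m)\|f_0\|^2.$$

Set $\mathcal B=\langle j,\nabla u\rangle$, so that $|\mathcal B|\le\|f\|^2/(2\sqrt m)$. Since $\nabla(\nabla^*\nabla)^{-1}\nabla^*$ is an orthogonal projection,

$$\dot{\mathcal B}\ge\|f_0\|^2-\sqrt{2\Lambda\mathcal D/m}\,\|f_0\|-\sqrt{2\mathcal D/\Lambda}\,\|f_0\|-\mathcal D/\Lambda\ge\tfrac12\|f_0\|^2-\frac{3\Lambda}m\mathcal D.$$

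The functional $\mathcal H=\|f\|^2-m\mathcal B/(3\Lambda)$ lies between $\frac56\|f\|^2$ and $\frac76\|f\|^2$. It satisfies

$$\dot{\mathcal H}\le-\mathcal D-\frac m{6\Lambda}\|f_0\|^2\le-\frac m{7\Lambda}\mathcal H,$$

which proves the claim. ∎

The contraction estimate will involve two error terms, which we now control. For a universal constant $C_1$, fixed in Lemma B.3, define

$$K=|Hv|_\infty,\qquad W=(C_1K^2/\Lambda^3-\Lambda/4)_+.$$

Also put $\sigma_i=\vartheta\operatorname{sign}(\partial_iU)$, $\nu=20/(m\Lambda)$, and

$$B=\Lambda^{-1}\operatorname{diag}(v_i\sigma_i)H,\qquad J_t=\int_0^te^{-\nu(t-s)}B(Z_s)\,ds.$$

Thus $\|B\|\le1/\Lambda$ and $\|J_t\|\le m/20$. Both matrices vanish under tuning (A). Finally, let

$$\mathcal E_t=\int_0^t\big(W(Z_s)+3\nu\|J_s\|\big)\,ds.$$

**Lemma A.3.** $\mathbb E_{\bar\pi}e^{3\mathcal E_T}\le Cd$.

*Proof.* By Cauchy–Schwarz, it suffices to bound the expectations of $\exp(6\int_0^TW)$ and $\exp(18\nu\int_0^T\|J\|)$ by $Cd$.

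*First term.* We use the Feynman–Kac argument of Wu (2000). The function $W$ is bounded, and the semigroup generated by $\mathcal L+6W$ has norm at most $e^{t\omega}$, where

$$\omega=\sup_{\|f\|=1}\{\bar\pi(6Wf^2)-\mathcal D(f)\}.$$

The logarithmic Sobolev inequality on the cube (Gross, 1975) reads $\operatorname{Ent}_v(f^2)\le\frac12\sum_i\Pi[(\mathrm d_if)^2]$. With (5), it gives $\mathcal D(f)\ge(\Lambda/2)\pi(\operatorname{Ent}_vf^2)$. The variational formula for entropy then yields

$$\omega\le(\Lambda/2)\sup_x\log\Pi e^{12W/\Lambda}.$$

The rows of $H$ have norm at most one. So for each $x$ and uniform $v$, Hoeffding's inequality gives $\mathbb P(K^2>u)\le2de^{-u/2}$. Integrating this tail, with $12C_1/\Lambda^4\le1/4$, gives $\Pi e^{12W/\Lambda}\le1+2de^{-\Lambda^4/(8C_1)}$. Hence $T\omega$ is negligible, and the first expectation is at most $2$.

*Second term, under tuning (B).* We use a forward–backward decomposition in the manner of Lyons and Zheng (1988). Fix $t\le T$. The reversed process $(X_{t-s},-V_{(t-s)-})_{s\le t}$ is again a stationary Zig-Zag process. Indeed, reversal preserves the rate of each flip, and $\sum_i\{\lambda_i(x,v)-\lambda_i(x,-v)\}=v\cdot\nabla U$, so it preserves the stationary path density. Put

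$$\Psi_i(s)=e^{-\nu(t-s)}\frac{\sigma_ie_ie_i^\top H}{2\Lambda\bar\lambda_i}(X_s),\qquad \Sigma=\sum_i\ \sum_{s\le t:\ i\text{ flips at }s}V_{i,s-}\Psi_i(s),$$

and

$$\mathsf M^\pm=\Sigma\mp\sum_i\int_0^tV_{i,s}\,\lambda_i(X_s,\pm V_s)\Psi_i(s)\,ds.$$

Then $J_t=\mathsf M^--\mathsf M^+$. Here $\mathsf M^+$ is a compensated sum over the flips of the forward process, and $\mathsf M^-$ is one for the reversed process. Their jumps have norm at most $\Lambda^{-2}$.

We have $\lambda_i/(2\bar\lambda_i)^2\le1/\Lambda$, $H^2\preceq I_d$ and $\operatorname{diag}(H^2)\preceq I_d$. So the row and column predictable variations of both martingales have norm at most $1/(2\nu\Lambda^3)=m/(40\Lambda^2)$.

For such a $d\times d$ martingale, with jumps at most $\beta_1$ and variations at most $\beta_2$, the matrix Freedman inequality (Tropp, 2011; Bacry et al., 2018, in continuous time) states that

$$\mathbb P(\|\mathsf M\|\ge u)\le2d\exp\{-u^2/(2\beta_2+2\beta_1u/3)\}.$$

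Since $\|J_t\|\le m/20$, it follows that $\mathbb P(\|J_t\|\ge u)\le4de^{-\Lambda^2u^2/m}$ for all $u\geq 0$. Now $18\nu T=180C_0\ell/m^2\le\Lambda/\sqrt m$, so $\mathbb Ee^{18\nu T\|J_t\|}\le Cd$. Jensen's inequality in time finishes the proof. ∎

## Appendix B Proofs of the main results

In Sections B.1–B.3 we study the truncated version of Algorithm 1. We write $\tau_{i,k}$ and $\rho_{i,k}$ for the clocks of coordinate $i$ after $k$ proposals.

### B.1 Lipschitz dependence on the start

We need to interpolate between initial velocities. A *generalised start* is a triple $(x,\zeta,r)$, with $\zeta_i\in[0,\tau_{i,0}]$ and $r_i\in[-1,1]$. Coordinate $i$ has velocity $-1$ before $\zeta_i$ and $+1$ on $[\zeta_i,\tau_{i,0})$. Its first proposal is read with $r=r_i$. The ordinary starts $v_i=+1$ and $v_i=-1$ correspond to $(\zeta_i,r_i)=(0,1)$ and $(\tau_{i,0},-1)$. The proof of (3) still applies.

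**Lemma B.1.** *For almost every seed, the path $(X^\circ_t)_{t\le T}$ is a Lipschitz function of the generalised start, in the uniform norm.*

*Proof.* We have $\rho_{i,k}\to\infty$. By (3), there is an $N$, depending only on the seed, such that no proposal of index above $N$ is read by time $T$. Discard these proposals. Then

$$X^\circ_{i,t}=x_i-2(\zeta_i\wedge t)+\tau_{i,0}\wedge t+\sum_{k\le N}S_{i,k}\,(\tau_{i,k}\wedge t-\tau_{i,k-1}\wedge t).\tag{6}$$

Fix one of the finitely many ways of interleaving the $d$ lists of proposals. Perform the updates in that order, computing positions from the terms of (6) already available. The bounds (3) persist, so this computation is a finite composition of Lipschitz maps.

It agrees with the true run on the closed set of starts for which the reading times come out in non-decreasing order. Ties do not matter, since simultaneous updates use the same position. These finitely many closed sets cover the convex set of starts, and the claim follows. ∎

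### B.2 The tangent process

Fix a coordinate $i$. We differentiate with respect to one parameter of the start, in each of three settings. In all of them, $x\sim\pi$ and the other velocities are independent and uniform.

0. The velocity $v_i$ is uniform, the parameter is $x_i$, and $t_0=0$.
1. We take $r_i=1$, with $\zeta_i$ and $\tau_{i,0}-\zeta_i$ independent $\mathrm{Exp}(\Lambda)$. The parameter is $\zeta_i$, and $t_0=\zeta_i$.
2. We take $\zeta_i=\tau_{i,0}$, with $r_i$ uniform on $[-1,1]$. The parameter is $r_i$, and $t_0=\tau_{i,0}$.

Settings 1 and 2 differ from setting 0 only by fixing the initial sign of coordinate $i$ and changing the outcome law at its first ring. In setting 0, each outcome has probability at least $15/32$. Hence the law of the path is always at most $5$ times its law in setting 0. Up to the first time $t_G$ at which $|\nabla U|_\infty\ge G$, the latter is the law of the stationary Zig-Zag process.

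Almost surely, before $t_G$, no two rings coincide and no proposal has $E_k=-\log\alpha(S_k)$. Moreover, no ring of coordinate $j$ falls on $\{\partial_jU=0\}$, because this set is Lebesgue null and rings have bounded intensity. So the order of the rings and the acceptance decisions are locally constant in the parameter, and the ring times are continuously differentiable.

Let $y_t$ be the derivative of $X^\circ_t$, and let $\theta_{j,t}$ be the derivative of the next ring time of coordinate $j$. Both are constant between rings and vanish before $t_0$. At $t_0$ we have $|y|\le2$ and $|\theta|\le1$. Define

$$\xi_j=y_j+2v_jp_j(v_j)\theta_j,\qquad w_j=(Hy)_j+(Hv)_j\theta_j.$$

Then

$$|\xi-y|\le2|\theta|,\qquad |w|^2\le2|Hy|^2+2K^2|\theta|^2.\tag{7}$$

We use the filtration that records the run so far, without revealing when the current segments end. Rings have intensity $\Lambda$ in this filtration. The formulas below show that $y$ and $\theta$ are adapted to it. We write $\mathcal G$ for the drift of a process, that is, the time derivative of its compensator.

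**Lemma B.2.** *Between $t_0$ and $t_G$,*

$$\big|\mathcal G\xi+(H/\Lambda+B)y\big|\le2\vartheta G|\theta|,\qquad \mathcal G|\theta|^2\le-\tfrac34\Lambda|\theta|^2+C|w|^2/\Lambda^3.$$

*The squared jumps of $\xi$ accumulate at expected rate at most $8\Lambda|\theta|^2+C|w|^2/\Lambda^3$.*

*Proof.* Consider a ring of coordinate $j$ and drop the index. Let $v$ and $s$ be the old and new velocities. Primes denote values after the ring, and $\partial$ denotes the total derivative with respect to the parameter. We have

$$\partial b=w/\Lambda,\qquad\partial a=\sigma\,\partial b,\qquad\partial c=-\Lambda c\theta,$$

$$y'=y+(v-s)\theta,\qquad\theta'=\theta+\frac{\partial\alpha(s)}{\Lambda\alpha(s)},$$

where $\alpha$ belongs to the accepted proposal. With $\tilde a=a(1-rs)/2$, the last formula becomes

$$\theta'=\frac{\tilde a\theta+\partial\tilde a/\Lambda}{c+\tilde a}-\frac{\partial p(s)}{\Lambda p(s)}.$$

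By (3), $|\theta'|\le|\theta|/3+19|w|/\Lambda^2$. This gives the bound on $\mathcal G|\theta|^2$.

Since $2sp(s)=(1+a)s+b$,

$$\xi'-\xi=2sp(s)(\theta'-\theta)+a(s-v)\theta.\tag{8}$$

Hence $|\xi'-\xi|\le2|\theta|+21|w|/\Lambda^2$, which gives the bound on the squared jumps.

We now compute the mean of (8), given the past. Let $k$ range over the proposals read at this ring, with associated values $r_k$ and $\alpha_k$. Given that it is read, proposal $k$ is accepted with sign $z$ with probability $\alpha_k(z)/2$. Using this and differentiating (4),

$$\begin{aligned}\Lambda\,\mathbb E[2sp(s)(\theta'-\theta)]&=\mathbb E\sum_k\sum_{z=\pm1}zp(z)\,\partial\alpha_k(z)\\&=-\partial a\ \mathbb E\sum_kr_k-\mathbb E\sum_k\sum_{z=\pm1}z\alpha_k(z)\,\partial p(z).\end{aligned}$$

The last expectation equals $\mathbb E[2s\,\partial p(s)]=\partial b+\partial a\,\mathbb Es$. Also $\sum_kr_k=v+\sum_kS_k-s$, whose mean is $v-\mathbb Es$ by Wald's identity. The displayed quantity is therefore $-(\partial b+v\,\partial a)$.

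The rings thus contribute

$$-(1+v\sigma)w/\Lambda+\Lambda a(\mathbb Es-v)\theta$$

to the drift of $\xi_j$. Between rings, $\dot\xi_j=(1+v_j\sigma_j)(Hv)_j\theta_j/\Lambda$, which cancels the second part of $w_j$. What remains is $-(1+v_j\sigma_j)(Hy)_j/\Lambda$ and a term of size at most $2\vartheta G|\theta_j|$. ∎

**Lemma B.3.** *For a suitable $C_1$, there is a process $Q$ with $|y|^2\le CQ$ and $Q_{t_0}\le CG^2/m$ such that, between $t_0$ and $t_G$,*

$$\mathcal GQ\le(-m/\Lambda+W+3\nu\|J\|)\,Q.$$

*Proof. Tuning (A).* Take $Q=|\xi|^2+16|\theta|^2$. By (7) and $H^2\preceq H$,

$$2\langle\xi,Hy\rangle=\langle\xi,H\xi\rangle+\langle y,Hy\rangle-\langle\xi-y,H(\xi-y)\rangle\ge m|\xi|^2+|Hy|^2-4|\theta|^2.$$

Lemma B.2 then gives

$$\mathcal GQ\le-\frac m\Lambda|\xi|^2-\Big(\frac1\Lambda-\frac C{\Lambda^3}\Big)|Hy|^2+\Big(\frac4\Lambda-4\Lambda+\frac{CK^2}{\Lambda^3}\Big)|\theta|^2.$$

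This implies the claim, since $\Lambda$ is large.

*Tuning (B).* We remove the oscillating term $B$ by setting $\tilde\xi=(I_d+J)\xi$. Then $|\xi|\le\frac{20}{19}|\tilde\xi|$. As $J$ is continuous and $\dot J=B-\nu J$,

$$\mathcal G\tilde\xi=-\frac{H\tilde\xi}\Lambda+\frac{(HJ-JH)\xi}\Lambda-JB\xi-\nu J\xi+O(G|\theta|).$$

The second and third terms together have norm at most $m|\tilde\xi|/(6\Lambda)$. Adding the squared jumps,

$$\mathcal G|\tilde\xi|^2\le\Big(-\frac{5m}{3\Lambda}+3\nu\|J\|\Big)|\tilde\xi|^2+CG|\theta||\tilde\xi|+C\Lambda|\theta|^2+\frac{C|w|^2}{\Lambda^3}.$$

The cross term is at most $m|\tilde\xi|^2/(3\Lambda)+C\Lambda G^2|\theta|^2/m$. Take $Q=|\tilde\xi|^2+A|\theta|^2$, with $A=C_2G^2/m$ and $C_2$ large. By Lemma B.2 and (7),

$$\mathcal GQ\le\Big(-\frac{4m}{3\Lambda}+\frac{CA}{\Lambda^3}+3\nu\|J\|\Big)|\tilde\xi|^2+\Big(-\frac\Lambda2+\frac{C(1+K^2)}{\Lambda^3}\Big)A|\theta|^2.$$

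Finally, $A/(m\Lambda^2)=C_2m/(C_0^2\ell)$ is small, so $CA/\Lambda^3\le m/(3\Lambda)$. ∎

### B.3 Contraction

**Proposition B.1.** *Run the truncated Algorithm 1 from two independent $\bar\pi$-distributed states, with the same seed. There is a negligible $\eta>0$ such that, outside an event of negligible probability, the final velocities are equal and the final positions are within distance $\eta$.*

*Proof.* Let $\Gamma=\sup_{t\le T}|\nabla U(X^\circ_t)|_\infty$. We first bound the tangent process, in any of the three settings.

By Lemma B.3, $N_t=Q_te^{mt/\Lambda-\mathcal E_t}$, started at $t_0$ and stopped at $t_G\wedge T$, is a non-negative supermartingale. We set it to zero if $t_0\ge t_G\wedge T$. Since $\mathbb Ee^{mt_0/\Lambda}\le2$, its initial mean is at most $CG^2/m$. The maximal inequality gives $\mathbb P(\sup N>u)\le CG^2/(mu)$, and hence $\|(\sup N)^{1/2}\|_{3/2}\le CG/\sqrt m$.

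On $\{\Gamma<G\}$, we have $|y_t|\le e^{-mt/(2\Lambda)}Y$ for all $t\le T$, where

$$Y=C(\sup N)^{1/2}e^{\mathcal E_T/2}\,\mathbf 1\{\Gamma<G\}.$$

Hölder's inequality, Lemma A.3 and the domination of path laws in Section B.2 give

$$\|Y\|_{6/5}\le CGd^{1/6}/\sqrt m.$$

Next we localise. Let $\chi$ equal $1$ on $[0,G/2]$, vanish on $[3G/4,\infty)$, and be linear in between. For $t\in[T/2,T]$, put

$$F_t=\chi(\Gamma)(X^\circ_t-x_*).$$

On $\{\Gamma<G\}$, strong convexity gives $|X^\circ_t-x_*|\le\sqrt d\,G/m$. By Lemma B.1, $F_t$ is therefore a bounded Lipschitz function of the generalised start. It vanishes near any start with $\Gamma\ge G$. On $\{\Gamma<G\}$, the derivative of $\Gamma$ is at most $\sup_s|y_s|\le Y$ in absolute value. Consequently,

$$\mathbb E|\partial F_t|\le C\|Y\|_{6/5}\Big(e^{-mT/(4\Lambda)}+\frac{\sqrt d}{m}p_*^{1/6}\Big).\tag{9}$$

This is negligible, because $mT/(4\Lambda)=C_0\ell/8$.

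We now pass from derivatives to differences, changing the position first and then the velocities one at a time. The Gaussian isoperimetric inequality for $\pi$ (Bakry and Ledoux, 1996) implies

$$\mathbb E|f(X)-f(X')|\le3m^{-1/2}\,\mathbb E|\nabla f(X)|$$

for Lipschitz $f$ and independent $X,X'\sim\pi$. Apply this to each component of $F_t$, with the seed and the velocities fixed. The expected effect of changing the position is at most $3d^2m^{-1/2}$ times the bound (9).

To change $v_i$, move $(\zeta_i,r_i)$ from $(0,1)$ to $(\tau_{i,0},1)$, and then to $(\tau_{i,0},-1)$. The expected change in $F_t$ is at most

$$\mathbb E\int_0^{\tau_{i,0}}|\partial_{\zeta_i}F_t|\,d\zeta_i+\mathbb E\int_{-1}^1|\partial_{r_i}F_t|\,dr_i=\Lambda^{-1}\mathbb E_1|\partial F_t|+2\,\mathbb E_2|\partial F_t|,$$

where the subscripts refer to settings 1 and 2. Altogether, for the two starts $Z,Z'$, there is a negligible $\eta>0$ such that $\mathbb E|F_t(Z)-F_t(Z')|\le\eta^2$ for all $t\in[T/2,T]$.

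Outside an event of probability $2p_*+2\eta+2d\Lambda\eta$, the following three facts hold:

* both cutoffs $\chi(\Gamma)$ equal one;
* the positions are at distance less than $\eta$ at times $T-\eta$ and $T$;
* neither run has a ring in $[T-\eta,T]$.

If a velocity component differed at time $T$, the corresponding difference of positions would change by $2\eta$ over this interval. That is impossible, so the velocities agree. ∎

### B.4 Merging

**Lemma B.4.** *Run the truncated Algorithm 2 from $(x,v)$ and $(x',v)$ with the same seed, where $|x-x'|\le\eta$. The final states differ with probability at most*

$$3de^{-\Lambda T/64}+2d\Lambda\eta+2dT\eta.$$

*Proof.* After Step 1, the rings of the first run form independent marked Poisson processes. We exclude three events for this run.

* Some $t_{i,k_i+1}$ exceeds $T$. As $k_i/2$ is geometric with parameter $1/16$ and independent of the times, $\mathbb Ee^{\Lambda t_{i,k_i+1}/64}\le3$. The probability is at most $3de^{-\Lambda T/64}$.
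* Some $t_{i,k_i}$ is within $\eta$ of one of its two neighbours. The probability is at most $2d\Lambda\eta$.
* Some mark used before $T$ is within $\eta/\Lambda$ of its threshold $(1+\psi_i(v_i))/2$. Thresholds are predictable, so the probability is at most $(2\eta/\Lambda)\,d\Lambda T$.

Outside these events, the second run has the same ring times, except that $t_{i,k_i}$ is moved by $(x_i-x_i')/2$. Consider the path from $x'$ that uses these times and the signs of the first run. Ring $k_i$ changes $+1$ to $-1$, so the difference in coordinate $i$ moves monotonically to zero there and stays at zero. The two paths therefore remain within distance $\eta$ and end in the same state.

It remains to check that this path is the second run. At the moved rings, the mark exceeds $3/4$ and forces the outcome. At all other rings, the thresholds along the two paths differ by at most $\eta/\Lambda$, so the decisions agree. Induction over the rings concludes. ∎

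### B.5 Proof of Theorem 3.1

Let $Z''\sim\bar\pi$ be independent of everything else, and put $q(z)=\mathbb P(\Phi(z)\ne\Phi(Z''))$. From a stationary start, $\Phi$ and $\Phi^\circ$ agree except with probability $p_*$. Proposition B.1 and Lemma B.4 then show that $\bar\pi(q)$ is negligible. Using also Lemma A.2, we fix $C_0$ so that

$$\bar\pi(q)\le\delta,\qquad p_*\le\delta,\qquad\|P_{k\Delta}-\bar\pi\|_{L^2\to L^2}\le\sqrt\delta\quad(k\ge1).$$

*(i)* We have $\mathbb P(\Phi(z)\ne\Phi(z'))\le q(z)+q(z')$. Moreover, $\mu(q)\le D(\mu)+\delta/\varepsilon\le D(\mu)+\varepsilon/2$, and likewise for $\mu'$.

*(ii)* Apply (i) to the map $\Phi_{n+1}$ and the pair $(Z^1_{(n+1)\Delta},Z^2_{n\Delta})$. Since $\bar\pi$ is invariant, $D(\mu P_t)$ is non-increasing in $t$. Hence

$$\mathbb P(\kappa>(n+1)\Delta)\le2D(\mu P_{n\Delta})+\varepsilon,\tag{10}$$

which implies the claim.

*(iii)* Let $\mathcal A=\{q>\sqrt\delta\}$, so that $\bar\pi(\mathcal A)\le\sqrt\delta$. For $k\ge1$, the operator $\mathbf 1_{\mathcal A}P_{k\Delta}\mathbf 1_{\mathcal A}$ has norm at most $2\sqrt\delta$. A copy started from $\mu$ therefore lies in $\mathcal A$ at $j$ prescribed multiples of $\Delta$ with probability at most $M(2\sqrt\delta)^j$. A period that starts with both copies outside $\mathcal A$ fails to merge them with conditional probability at most $2\sqrt\delta$.

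If $\kappa>n\Delta$, the first $n$ common periods all fail. At least $\lceil n/3\rceil$ of them then start in the same one of three situations: the first copy is in $\mathcal A$, the second is in $\mathcal A$, or neither is. A union bound over the sets of periods gives

$$\mathbb P(\kappa>n\Delta)\le3M\,2^n(2\sqrt\delta)^{n/3}=3M(256\,\varepsilon^{14})^{n/6}\le3M\varepsilon^n.\qquad∎$$

### B.6 Proof of Corollary 3.1

Let $R=\log(eM)$, so that $dR\le\varepsilon^{-1/8}$. By (10) and Theorem 3.1(iii), $\mathbb P(\kappa>n\Delta)\le3\min(\varepsilon,M\varepsilon^n)$ for $n\ge1$. Splitting the sum at $n=2+\log_2M$ gives

$$\sum_{n\ge1}\mathbb P(\kappa>n\Delta)^{1/2}\le CR\sqrt\varepsilon\le C.\tag{11}$$

*Mean.* By (11), the series (1) converges in $L^2$. Its expectation telescopes to $\lim_n\mu P_{n\Delta}h$, which equals $\bar\pi(h)$ by Lemma A.2. Hence $\mathbb E\hat h=\mathbb E\,\mathrm{DRG}=\bar\pi(h)$.

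*Variance.* We have $\mathbb P(h^\circ\ne h(Z^1_\Delta))\le D(\mu)+p_*/\varepsilon\le2\varepsilon$ and $\|\mu P_\Delta-\bar\pi\|_{\rm TV}\le\mu(q)\le2\varepsilon$. Therefore

$$\mathbb E(h^\circ-\bar\pi(h))^2\le\operatorname{Var}_{\bar\pi}(h)+16\varepsilon.$$

By (11),

$$\|\hat h-h^\circ\|_2=\varepsilon^{-1/4}\|\mathrm{DRG}-h^\circ\|_2\le CR\varepsilon^{1/4}\le C\varepsilon^{1/8}.$$

The triangle inequality gives the variance bound.

*Cost.* A truncated run evaluates one partial derivative per ring, so $h^\circ$ costs $d\Lambda\Delta$ on average. An exact run also pays for windowed thinning. The law of either copy is at most $M\bar\pi$ at all times, so Lemma A.1 gives $\|\partial_iU(X_t)\|_2\le C\sqrt R$.

Suppose a period is run only on an event of probability $u$, determined before the period starts. By Cauchy–Schwarz, its expected cost is at most $Cd\Delta(\Lambda+d^{1/4}+\sqrt R)\sqrt u$. Summing with (11), DRG costs at most $Cd\Delta(\Lambda+d^{1/4}+\sqrt R)$ on average.

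Since DRG is computed with probability $\sqrt\varepsilon\le(dR)^{-4}$, the total expected cost is at most $Cd\Lambda\Delta$. Substituting the two values of $\Lambda$ gives the stated bounds. ∎
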